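# Admission Control for Exact Mean Delay Guarantees in Multihop Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Quality of Service (QoS) a multihop network can offer under the best centralized control, and prove that no algorithm can decide whether given end-to-end mean delay targets can be met. This holds in the SINR model with a general matrix of static gains, for five flows of at most two hops with independent Bernoulli arrivals at arbitrarily light load. It also holds without interference, in acyclic packet networks with Bernoulli and constant arrivals. In each model we construct one fixed network in which the throughput left for a best-effort flow is an uncomputable real number. We also construct a fading packet network that has delay-optimal deterministic stationary policies, none of them computable. For hard deadlines given in unary, admission control without interference is EXPTIME-complete when arrivals at different nodes may be dependent. All the hardness results concern guarantees that must be met without slack.

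## I. Introduction and Literature Review

The flows in a multihop network compete for links and for transmit power, and many of them need their packets delivered quickly. Before accepting a new flow, the network must therefore decide whether some choice of routing, scheduling and power control honours all its promises. This is the admission control problem.

When stability is the only promise, the problem is well understood. The capacity region is described by flow conservation and average link rates, and backpressure stabilizes its interior [1], [2]. In [3], Krishnan and Sharma propose a distributed algorithm for the SINR model that gives dynamic priority to flows with mean delay targets or hard deadlines. They observe that such demands reduce the traffic that can be carried, and they ask for theoretical limits on the QoS that a network can supply.

These limits are known in special cases. The attainable mean delays of a multiclass single server queue form a polytope [4], and delay-optimal policies are known for certain tandem and parallel systems [5]. For general networks there are lower bounds [6], [7]. Deadline problems reduce to a linear program when resources are constrained only on average [8], and efficient deadline schedulers under interference are studied in [9].

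On the negative side, optimal control of closed queueing networks is EXPTIME-complete [10]. Those networks have finitely many states, so the problem is decidable. In [11], low delay scheduling is shown to be hard under complexity assumptions. Stability and stationary distributions are undecidable for a *prescribed* random walk or scheduling policy [12]–[14], and there the prescribed rule carries out the computation. Games and Markov decision processes on counters can also be undecidable [15], [16], but they come with a finite control that the player must obey. A communication network has no such control. Its inputs are independent over time, its policy is free, and removing packets never hurts it. To our knowledge, the decidability of its mean delay region has been open.

We prove the following.

1. Admitting a fifth flow beside four feasible ones is undecidable in static SINR networks with general gains, even at light load. With no restriction on the load, neither the throughput nor the delay available to that flow can be approximated within any constant factor (Theorem 1).
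2. In one fixed SINR network, the throughput left by four flows with mean delay targets 1, 1, 3 and 2 is uncomputable (Theorem 2).
3. With two flows and a four-state fading channel, it is undecidable whether the network-wide mean delay can be brought down to a given rational. In one such packet network, no computable deterministic stationary policy is optimal (Theorem 3).
4. In packet networks, a sequence of linear programs refutes every unattainable set of targets (Theorem 4). The problem is thus exactly as hard as non-halting.
5. Undecidability and uncomputability persist without interference (Theorem 5). There, hard deadlines give an EXPTIME-complete problem, for unary deadlines and possibly dependent arrivals (Theorem 6).

In our construction a tight delay target forces one flow to be work conserving, and its backlog forms the counters of a machine. The routing choices of a second flow form the finite control. Zero tests are enforced by letting an opponent challenge them, a device taken from counter games [15]. The gadgets of Section V are a timed form of those used for integral multicommodity flow [17], and our uncomputable number is of Specker's type [18].

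Section II gives the model and Section III the construction. Section IV analyses it, and Section V removes the interference.

## II. System Model

The network is a directed graph $(V,E)$. It operates in slots $t=0,1,\dots$ and starts empty. A *flow* is the traffic with a given destination. At the start of slot $t$, $A_f(t)$ unit packets of flow $f$ arrive, with mean $\lambda_f$. Arrivals are i.i.d. over time and, except in Theorems 4 and 6, independent across flows. Data may be sent in its arrival slot, crosses at most one link per slot, and is never dropped.

In an *SINR network*, the active links of a slot must be node-disjoint, as in [3]. Each transmitter $i$ picks a power $P_i\in[0,1]$, and an active link $(i,j)\in E$ has rate

$$
\log_2\Big(1+\frac{P_i\gamma_{ij}}{1+\sum_{k\ne i}P_k\gamma_{kj}}\Big).
$$

Data is divisible. In the *packet version*, rates are rounded down and only whole packets move. Our results hold in both versions unless we say otherwise. All our gains are 0 or 1. A link therefore has rate at most 1, and it has rate 1 only at full power and with no interference.

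In a *wired network*, every link can carry one whole packet in every slot, regardless of the other links.

A policy is centralized and causal. It sees the current arrivals and gains, and may use randomness and unlimited memory. Let $N_f(t)$ be the backlog of flow $f$ just after the arrivals of slot $t$. In accordance with Little's law, the mean delay of the flow is

$$
D_f=\limsup_{T\to\infty}\frac1{\lambda_fT}\sum_{t<T}\mathbb E N_f(t).
$$

A target is met if $D_f$ does not exceed it. The network-wide mean delay is defined in the same way from the total backlog and the total arrival rate.

Some of our networks have a distinguished link $(e,e')$. Let $R(t)$ be the rate that it offers to a best-effort flow. The *residual capacity* is the supremum of $\limsup_T\frac1T\sum_{t<T}\mathbb ER(t)$ over the policies that meet the targets of the other flows.

A *counter machine* has counters $n=(n_1,n_2)\in\mathbb N^2$ and finitely many labels. Each label $\ell$ carries one instruction:

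- *increment:* add 1 to $n_i$ and go to $\ell'$;
- *test:* if $n_i>0$, subtract 1 and go to $\ell'$, and otherwise go to $\ell''$;
- *choice:* go to $\ell'$ or to $\ell''$;
- *halt.*

A configuration $(\ell,n)$ is *live* if an infinite run starts from it. We use three classical facts.

**Fact 1** [19]. Counter machines simulate Turing machines. In particular, liveness of $(\ell,0,0)$ is $\Pi_1$-complete, that is, equivalent to non-halting. There is also a fixed machine with a label $\ell_1$ for which $S=\{x:(\ell_1,x,0)\text{ is live}\}$ is undecidable. By adding an initial test we may assume $0\notin S$.

**Fact 2** [20]. There is an infinite, decidable, prefix-closed set of binary strings with no computable infinite path.

**Fact 3** [21]. Consider a stationary slotted queue with Bernoulli($p$) arrivals and independent Bernoulli($\mu$) service opportunities, where $p<\mu$ and a packet can leave in its arrival slot. Its departures are i.i.d. Bernoulli($p$). Its length just after arrivals has mean $p(1-p)/(\mu-p)$ and is zero with probability $1-p/\mu$.

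Every machine has an initial label $\ell_0$. Except in Theorems 2 and 5(b), we let it begin with two loops that empty the counters. Then $(\ell_0,n)$ is live for all $n$ or for none, and we call the machine *live* or *dead* accordingly.

## III. A Network That Counts

### A. The reference tandem

Fix rationals $p\in(0,1/2)$ and $\rho\in(0,1]$. Let $A_1,A_2,A_3$ be Bernoulli($p$) and let $A_4$ be Bernoulli($\rho$). Put $g_i=1-A_i$ for $i=1,2$, and call gate $i$ *open* when $g_i=1$.

The reference tandem consists of two queues, fed by $A_3$ and served through the two gates. Their lengths $X,Y$ before arrivals evolve by

$$
a=\min(g_1,X+A_3),\qquad b=\min(g_2,Y),\qquad X'=X+A_3-a,\qquad Y'=Y+a-b,
$$

where a prime denotes the next slot. With $W=X+Y$ this becomes

$$
X'=(X+A_3-g_1)^+,\qquad W'=A_3+\max(W-g_2,X). \tag{1}
$$

The recursion (1) is monotone. Hence the tandem started empty is dominated by the stationary tandem, and agrees with it once the latter empties. By Fact 3, its mean delay is $2(1-p)/(1-2p)$.

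### B. The automaton

The packets of the second queue will be stored in three *banks*. Banks 1 and 2 are the counters, and bank 0 holds the surplus.

From a machine $M$ we build a finite automaton. Its states are the labels, two states $\ell^+,\ell^0$ for each test label $\ell$, and two states $Z_1,Z_2$. Each state $q$ has an entrance bank $\mathrm{in}(q)$. This is $i$ if $q$ increments $n_i$, it is 1 for $Z_1$ and $Z_2$, and it is 0 otherwise.

A transition $\tau$ has an origin, a target and a type $(a_\tau,b_\tau)\in\{0,1\}^2$. If $b_\tau=1$, it also has an exit bank. In the table, $i$ is the counter tested by $\ell$.

| Origin | Type | Exit | Target |
|---|---|---|---|
| increment label $\ell$ | (1,0) | none | $\ell'$ |
| choice label $\ell$ | (1,0) | none | $\ell'$ or $\ell''$ |
| test label $\ell$ | (1,0) | none | $\ell^+$ or $\ell^0$ |
| $\ell^+$ | (0,1) | $i$ | $\ell'$ |
| $\ell^0$ | (1,0) | none | $\ell''$ |
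| $\ell^0$ or $Z_i$ | (0,1) | any $j\ne i$ | $Z_i$ |
| any non-halting state | any type not listed for it above | any bank, if $b_\tau=1$ | $\ell_0$ |

No transition leaves a halting label. We call a position $(q,n)$ *good* in the following cases:

- $q$ is a label and $(q,n)$ is live;
- $q=\ell^+$, $n_i>0$ and $(\ell,n)$ is live;
- $q=\ell^0$, $n_i=0$ and $(\ell,n)$ is live;
- $q=Z_i$ and $n_i=0$.

### C. The network

The SINR network $\mathcal N(M)$ has the following links, all of gain 1.

- Flow 1 uses a link $u\to s$, and flow 2 uses a link $d\to v$.
- Flow 3 goes from $s$ to $d$ in two hops, through any of six *storage relays*, two for each bank.
- Flow 4, the *control flow*, goes from $c$ to $c'$ in two hops, through any *control relay*. There are two control relays for each transition, and two further *free relays*.
- Flow 5, the new flow, uses a link $e\to e'$.

We say that $k$ *jams* $j$ if $\gamma_{kj}=1$ although $(k,j)\notin E$. The jamming pairs are listed below, and all other gains are zero.

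| Receiver | Jammed by |
|---|---|
| a relay of transition $\tau$ | $u$ if $a_\tau=1$; $s$ if $a_\tau=0$; $d$ if $b_\tau=1$; the storage relays outside the exit bank of $\tau$ (all six if it has none); every other relay belonging to a transition whose target is not the origin of $\tau$ |
| a storage relay of bank $j$ | the relays of every transition whose target $q$ has $\mathrm{in}(q)\ne j$ |
| a free relay | $e$ and the relays of all transitions |

The targets of the first four flows are

$$
D_1\le1,\qquad D_2\le1,\qquad D_3\le\frac{2(1-p)}{1-2p},\qquad D_4\le2. \tag{2}
$$

When $(\ell_0,n)$ is live for all $n$, we control the network as follows, with every transmitter at power 1.

**Algorithm 1.** Start with $q=\ell_0$. In each slot $t$:

1. Compute $a(t)$ and $b(t)$ from the reference tandem.
2. Choose a transition $\tau$ from $q$, of type $(a(t),b(t))$, that leads to a good position and whose exit bank, if any, is nonempty.
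3. Send the new packets of flows 1 and 2, and activate $(e,e')$.
4. If $b(t)=1$, send a packet to $d$ from a relay of the exit bank. If $a(t)=1$, send a packet from $s$ to a relay of bank $\mathrm{in}(q)$ that is not transmitting.
5. Forward the control packet of slot $t-1$, if any, to $c'$. Send that of slot $t$, if any, to a relay of $\tau$ that is not transmitting.
6. Replace $q$ by the target of $\tau$.

## IV. Performance Analysis

**Lemma 1.** *The targets (2) can always be met with $e$ silent. If $(\ell_0,n)$ is live for all $n$, then Algorithm 1 meets them with $R(t)=1$ in every slot.*

*Proof.* For the first claim, send consecutive control packets through different free relays and let flow 3 follow the reference tandem. No receiver is jammed.

For the second claim, we first check that Step 2 is possible from a good position.

- In the first five rows of the transition table, follow an infinite run and report the outcome of each test truthfully.
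- In the sixth row, $n_i=0$ and $Y>0$, so some bank $j\ne i$ is nonempty.
- In the last row, the target $\ell_0$ is always good, and some bank is nonempty if $b(t)=1$.

The active links are node-disjoint. We have $a_\tau=a(t)\le g_1$ and $b_\tau\le g_2$, and a transmitting storage relay lies in the exit bank. A transmitting control relay belongs to a transition with target $q$. By the jamming table, every receiver hears only its own transmitter, so every active link has rate 1. Thus flows 1, 2 and 4 never wait, and flow 3 follows the reference tandem. ∎

For the converse we measure how far a policy is from this behaviour. Call $z(t)=(X(t),Y(t),A_4(t-1))$ the *reference state*. Let $\hat X$ and $\hat W$ be the actual backlogs of flow 3 before arrivals, at $s$ and in the whole network. Define

$$
\Delta(t)=|N_1-A_1|+|N_2-A_2|+|N_4-A_4(t)-A_4(t-1)|+|\hat W-W|+(X-\hat X)^+ .
$$

An *input* is a value of $(A_1,\dots,A_4)$ that has positive probability. A *strategy* consists of initial queue contents for flows 1–4, an initial reference state, and a deterministic causal choice of actions. It is *exact* if $\Delta(t)=0$ for all $t$ on every input sequence.

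**Lemma 2.** *Under an exact strategy, flow 3 moves $a(t)$ units out of $s$ and $b(t)$ units into $d$ in slot $t$, and the storage relays hold integer amounts. Each control packet enters a single relay in its arrival slot and leaves it in the next.*

*Suppose that a control packet arrives in slot $t$ while another leaves a relay of a transition with target $q$. Then the new packet enters a relay of a transition $\tau$ with origin $q$, and:*

*(R1) $a(t)\le a_\tau\le g_1(t)$ and $b_\tau\le g_2(t)$.*

*(R2) If $a(t)=1$, the packet from $s$ enters bank $\mathrm{in}(q)$. If $b(t)=1$, then $\tau$ has an exit bank and the packet to $d$ leaves that bank.*

*Proof.* Packets of flows 1 and 2 are delivered in their arrival slot. So $s$ is occupied when $g_1=0$, and $d$ is occupied when $g_2=0$.

The amount of flow 4 delivered in slot $t+1$ is $A_4(t)$, and this is its entire backlog before the arrivals of that slot. If $A_4(t)=1$, the backlog must therefore sit in one relay, to which $c$ sent it in slot $t$.

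Since $\hat W=W$ and $\hat X\ge X$, the storage relays hold at most $Y$. Continue the input with $Y$ slots in which $(g_1,g_2)=(0,1)$. Nothing enters the relays, and exactness makes a single relay deliver one unit in each slot. So the relays hold exactly $Y$, in integer amounts. This holds at every time, which determines the amounts moved.

All these transfers have rate 1, so none of their receivers is jammed by an active transmitter. The remaining claims can now be read from the jamming table. ∎

**Lemma 3.** *Under an exact strategy, suppose that a slot ends with a control packet in a relay of a transition whose target is a label $\ell$, and with contents $n$ in banks 1 and 2. Then $(\ell,n)$ is live.*

*Proof.* Supply $A_3=A_4=1$ from now on, so that $a=g_1$. Call a slot a *push* if $(g_1,g_2)=(1,0)$ and a *pull* if $(g_1,g_2)=(0,1)$. By Lemma 2, a push forces a transition of type $(1,0)$. A pull with $Y>0$ forces a transition of type $(0,1)$ that has an exit bank.

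The next control packet needs a transition from $\ell$, so $\ell$ does not halt. Apply a push. For an increment or a choice, this executes the instruction. For a test of $n_i$, it puts a packet in bank 0 and leads to $\ell^+$ or $\ell^0$.

At $\ell^+$, apply a pull. Since $Y>0$, a packet leaves bank $i$. Thus $n_i$ was positive, and we reach $\ell'$ with $n_i$ decreased by one.

At $\ell^0$, we claim that $n_i=0$. Otherwise apply $Y$ pulls in a row. They must empty all the banks, yet each uses a transition from $\ell^0$ or $Z_i$ whose exit is not $i$. This is a contradiction. Hence $n_i=0$, and a push from $\ell^0$ leads to $\ell''$ with the counters unchanged.

In every case one legal step of the machine has been made and the hypothesis holds again. Repeating this gives an infinite run. ∎

Call a nonnegative sequence *negligible* if its Cesàro means tend to zero. The next lemma passes from long-run averages to exact strategies.

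**Lemma 4.** *Suppose that a policy meets (2).*

*(i) An exact strategy exists.*

*(ii) Let $z$ be a reference state and $\omega=(\omega_0,\dots,\omega_k)$ an input word. Suppose that every exact strategy started from $z$ has $R(k)=0$ on $\omega$. Then*

$$
\mathbb E\big[R(t+k);\ z(t)=z\text{ and the inputs of slots }t,\dots,t+k\text{ are }\omega\big]
$$

*is negligible.*

*Proof.* We first show that $\mathbb E\Delta(t)$ is negligible. The differences in the first three terms of $\Delta$ are nonnegative under any policy, so (2) makes their means negligible.

Call a slot a *violation* if flow 3 leaves $s$ while $g_1=0$, or reaches $d$ while $g_2=0$. A violation makes a whole packet of flow 1 or 2 wait, so its probability is negligible. In every other slot, $(\hat X,\hat W)$ satisfies (1) with "$\ge$" in place of "$=$". Hence $\hat X(t)\ge X(t)$ and $\hat W(t)\ge W(t)$, except on the event $V_t$ that a violation has occurred since the reference tandem was last empty.

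For any $K$, the event $V_t$ requires a violation in the last $K$ slots, or a reference tandem that was nonempty throughout them. The probability of the latter tends to zero as $K\to\infty$, uniformly in $t$, by comparison with the stationary tandem. So $\mathbb P(V_t)$ is negligible. The variables $W(t)$ are uniformly integrable, and

$$
(X-\hat X)^++(W-\hat W)^+\le 2W\,\mathbf 1_{V_t},
$$

so the left side has negligible mean. By (2), the Cesàro means of $\mathbb E(\hat W-W)$ have upper limit at most zero. Thus $\mathbb E|\hat W-W|$ is negligible, and so is $\mathbb E\Delta(t)$.

We now prove (ii). Fix $\zeta>0$. We claim that there is an $H$ with the following property: every strategy from $z$ that has $R(k)\ge\zeta$ on $\omega$ reaches $\Delta\ge1/H$ by time $H$ on some input word.

If not, take a counterexample for each $H$. Their initial queues are bounded. The actions (active links, powers and amounts sent) lie in a compact set, the constraints on them are closed, and there are countably many input words. A diagonal subsequence therefore converges to an exact strategy with $R(k)\ge\zeta$ on $\omega$, contrary to the hypothesis.

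Condition on the inputs before slot $t$, on the policy's randomness and on all arrivals of flow 5. The policy from slot $t$ onwards is then a strategy. Let $G_t$ be the event that $z(t)=z$ and that this strategy would have $R\ge\zeta$ at the end of $\omega$. If $\pi$ is the least probability of an input, the claim gives

$$
\sum_{j=0}^{H}\mathbb E\Delta(t+j)\ \ge\ \frac{\pi^H}{H}\,\mathbb P(G_t).
$$

So $\mathbb P(G_t)$ is negligible. The expectation in (ii) is at most $\zeta+\mathbb P(G_t)$, and $\zeta$ is arbitrary.

Finally, suppose that no exact strategy exists. The same argument, with no condition on $R$, makes $\mathbb P(z(t)=z)$ negligible for every $z$. This contradicts the tightness of $z(t)$ and proves (i). ∎

**Theorem 1.** *Fix rationals $p\in(0,1/2)$ and $\rho,\lambda_5\in(0,1)$, and let flow 5 be Bernoulli($\lambda_5$). In $\mathcal N(M)$ the targets (2) can always be met. Subject to them:*

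*(a) if $M$ is live, the residual capacity is 1 and $D_5=1$ is attainable;*

*(b) if $M$ is dead, the residual capacity is at most $1-\rho$ and $D_5\ge1/(1-\rho)$.*

*It is undecidable which case holds.*

*Proof.* The first claim and (a) follow from Lemma 1.

Let $M$ be dead. Suppose that an exact strategy has $R(0)>0$ on an input with $A_4(0)=1$. Then $e$ jams the free relays, so the control packet enters the relay of a transition. In the next slot, supply a control packet and close both gates. By Lemma 2 the transition used has type $(0,0)$, so its target is $\ell_0$. Lemma 3 now says that $M$ is live, a contradiction.

By Lemma 4(ii) with $k=0$ and the tightness of $z(t)$, the sequence $\mathbb E[A_4(t)R(t)]$ is negligible under any policy that meets (2). This bounds the residual capacity by $1-\rho$. Moreover,

$$
N_5(t+1)\ge A_5(t+1)+A_4(t)\big(N_5(t)-R(t)\big),
$$

and $A_4(t)$ is independent of $N_5(t)$. Averaging gives $D_5\ge1+\rho D_5$, which proves (b). Fact 1 gives the last claim. ∎

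If $\rho=\lambda_5=p$, serving one link at a time carries all five flows in a fraction $7p$ of the slots. Admission control with the target $D_5\le 1$ is therefore undecidable at arbitrarily light load. If instead $\rho$ is close to 1, the theorem rules out any constant factor approximation of the throughput or the delay available to the new flow.

The machine in Theorem 1 is part of the problem instance. We now fix the network and let the random traffic supply the machine's input.

**Theorem 2.** *There is a static SINR network with three Bernoulli(1/4) flows, with mean delay targets 1, 1 and 3, and one flow of one packet per slot, with target 2, whose residual capacity is*

$$
18\sum_{x\in S}13^{-x-2}, \tag{3}
$$

*where $S$ is the undecidable set of Fact 1. No algorithm computes this number to arbitrary precision.*

*Proof.* Take $p=1/4$, $\rho=1$ and the fixed machine of Fact 1. Give it a new label $\ell_0$ that increments $n_1$ and returns to $\ell_0$, so that $(\ell_0,n)$ is always live. Add to the automaton a state $F$ with $\mathrm{in}(F)=1$, and the following transitions, where $a\in\{0,1\}$.

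| Origin | Type | Exit | Target |
|---|---|---|---|
| $F$, $\ell_0$, $Z_1$ or $Z_2$ | $(a,1)$ | none | $F$ |
| $F$ | $(a,0)$ | none | $F$ |
| $F$ | $(a,1)$ | 1 | $\ell_0$ |
| $F$ | $(0,1)$ | 1 | $\ell_1$ |

Call the last transition the *launch*. Build the network as before, but omit the free relays and let $e$ jam all control relays except those of the launch.

Lemmas 2 and 4 are unaffected. Lemma 3 also remains valid. Its proof opens gate 2 only when $Y>0$, so (R1) and (R2) exclude the transitions in the first row.

Let $t'$ be the last slot before $t$ in which gate 2 was open. Let $B_t$ be the event that $t'$ exists and

$$
g_2(t)=1,\qquad a(t)=0,\qquad Y(t')=0,\qquad Y(t)-1\in S.
$$

We show that the residual capacity is $\lim_t\mathbb P(B_t)$.

*Achievability.* Modify Step 2 of Algorithm 1 as follows.

- When $Y=0$ and $g_2=1$, go to $F$ by the first row.
- In $F$, stay while $g_2=0$.
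- In $F$ with $b(t)=1$, launch if $B_t$ holds, and otherwise go to $\ell_0$.

Activate $(e,e')$ only at launches.

The first rule can always be applied. Indeed, a transition into a state other than $F,\ell_0,Z_1,Z_2$ leaves $Y>0$: it stores a packet, or it is a launch and $0\notin S$, or it leaves $\ell^+$ with a packet still in bank 0. In state $F$ all stored packets are in bank 1, so a launch reaches a live configuration. The interference check of Lemma 1 still applies. Thus (2) is met and $R(t)=1$ on $B_t$.

*Converse.* Consider a reference state with $A_4(-1)=1$, and a word of $k+1\ge2$ inputs in which gate 2 is open in slot 0 and closed in slots $1,\dots,k-1$. Suppose that an exact strategy has $R(k)>0$ on this word. Then it launches in slot $k$, so $g_2(k)=1$ and $a(k)=0$.

The transitions of slots $1,\dots,k-1$ have $b_\tau=0$, and such a transition enters $F$ only from $F$. Hence the transition of slot 0 has target $F$. It has no exit bank although gate 2 is open, so $Y(0)=0$ by (R2).

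All transitions in slots $0,\dots,k-1$ start from states with entrance bank 1. The launch therefore reaches $(\ell_1,(Y(k)-1)^+,0)$. By Lemma 3 and $0\notin S$, we get $Y(k)-1\in S$, so $B_k$ holds.

For each $\varepsilon>0$, finitely many such states and words describe slots $t',\dots,t$ with probability at least $1-\varepsilon$, for all large $t$. By Lemma 4(ii), $\mathbb E[R(t);B_t^c]$ is negligible under any policy that meets the targets.

*Evaluation.* In the stationary tandem, the $a(t)$ are i.i.d. Bernoulli(1/4) and independent of $g_2$, and $\mathbb P(Y=0)=2/3$. Summing over $k=t-t'$, the part of $B_t$ on which $Y(t)=m$ has probability

$$
\frac23\Big(\frac34\Big)^3\sum_{k\ge m}\Big(\frac14\Big)^{k-1}\binom km\Big(\frac14\Big)^m\Big(\frac34\Big)^{k-m}=18\cdot13^{-m-1}.
$$

Putting $m=x+1$ gives (3). After division by 18, this number has base-13 digits 0 and 1 that list $S$. Arbitrarily good approximations would therefore decide $S$. ∎

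We turn to the classical objective of minimizing a single network-wide delay. A *stationary policy* here is a deterministic map from the queue lengths and the channel state to an action.

**Theorem 3.** *Fix a rational $p\in(0,1/2)$ and let $D^*=1+(1-p)/(1-2p)$. Consider SINR networks with two Bernoulli($p$) flows of two hops each and an i.i.d. gain matrix taking four values.*

*(a) It is undecidable whether some policy has network-wide mean delay at most $D^*$.*

*(b) In the packet version, there is such a network in which a stationary policy minimizes the network-wide mean delay, but no computable stationary policy does.*

*Proof.* Take $\rho=p$. Delete flows 1, 2 and 5 and the free relays from $\mathcal N(M)$, and regard $(g_1,g_2)$ as the channel state. Give the links out of $s$ gain $g_1$ and the links into $d$ gain $g_2$. Give the link from $c$ to a relay of $\tau$ gain 1 if $a_\tau\le g_1$ and $b_\tau\le g_2$, and gain 0 otherwise.

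The gains now enforce what flows 1 and 2 enforced before. So Lemmas 1–3 and 4(i) hold with the same proofs, after dropping the first two terms of $\Delta$. Violations are impossible, so each backlog dominates its reference value on every sample path. The network-wide mean delay is thus at least $D^*$, with equality exactly when $\mathbb E\Delta(t)$ is negligible.

If $M$ is live, Algorithm 1 attains $D^*$. Conversely, if $D^*$ is attained, an exact strategy exists. Two slots with control packets and closed gates bring it to $\ell_0$, and $M$ is live by Lemma 3. This proves (a).

For (b), let $M$ repeatedly choose a bit, append it to a stored string, and halt if the string leaves the set of Fact 2. This machine is live by König's lemma, but it has no computable infinite run.

Algorithm 1 becomes stationary if we fix its choices, read $q$ from the relay that holds the control packet, and take $q=\ell_0$ when there is no such packet. So a stationary policy attains $D^*$.

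Now let any stationary policy attain $D^*$. Since $\Delta$ is an integer with negligible mean, the network is empty and $z(t)=0$ in a positive fraction of slots. The policy starts afresh at each such slot. If some input word led from there to $\Delta\ge1$, then $\mathbb E\Delta(t)$ would not be negligible. The policy is therefore an exact strategy from the empty network. If it were computable, the procedure in the proof of Lemma 3 would compute an infinite run of $M$. ∎

In particular, no computable rule of backpressure type, whatever function of the queue lengths it uses as a priority, is delay-optimal on this network.

The next result describes what can be certified. Its proof uses the standard method of occupation measures [22].

**Theorem 4.** *Consider a wired network, or the packet version of an SINR network with rational gains. Let the arrivals and gains be i.i.d. over time with a finite rational law, and let every flow $f$ have a rational target $\delta_f$. The targets can be met if and only if, for every $T$, some policy satisfies*

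$$
\frac1T\sum_{t<T}\mathbb EN_f(t)\le\lambda_f\delta_f\quad\text{for all } f. \tag{4}
$$

*For each $T$, this is a finite linear program.*

*Proof.* The feasible packet moves can be listed, since a vector of integer rates imposes linear inequalities on the powers. A policy for $T$ slots is a mixture of finitely many deterministic ones, which gives the linear program.

Suppose that a policy meets the targets. Choose $k$ uniformly from $\{0,\dots,K-1\}$ and simulate the policy for $kT$ fictitious slots. Then follow it for $T$ real slots, treating the fictitious backlog as dummy packets. The real backlog is at most the simulated one. Letting $K\to\infty$ and using the compactness of the set of mixtures gives (4).

Conversely, take a solution of (4) for each $T$, and consider the law of the queues, input and action in a uniformly chosen slot. These laws are tight by (4). The laws of the queues in that slot and in the next differ by at most $1/T$ in total variation. Hence a limit point defines a randomized stationary rule together with an invariant law, and by Fatou's lemma this law meets the targets. Draw a dummy initial backlog from it and follow the rule. ∎

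Unattainable targets are thus always refuted at some finite $T$, and by Theorem 1 the admission problem for packet networks is $\Pi_1$-complete. It follows that no computable function of the instance bounds the $T$ that is needed.

## V. Networks Without Interference

The capacity region of a wired network is given by a multicommodity flow program of polynomial size. We show that its delay region is nevertheless undecidable, because competition for links can take the place of jamming.

A *lane* of a flow is a path of $L$ links from a source of the flow to its destination, which is a sink. Different lanes have disjoint interiors. A packet is *on time* if its delay is $L$. A *clause* $(P,P',\sigma)$ consists of lanes $P,P'$ of two different flows and a shift $\sigma\in\{0,1\}$. It forbids, for each $t$, that the packet born in slot $t$ takes $P$ while the packet born in slot $t+\sigma$ takes $P'$.

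Given clauses numbered $1,\dots,K$, put $L=K+3$. For clause $k$, add a *checker flow* with one packet per slot, a new source, a new sink and two routes of $L$ links:

- the first route has link $k+2$ of $P$ as its link number $k+2-\sigma$;
- the second route has link $k+2$ of $P'$ as its link number $k+2$.

All other nodes and links of these routes are new.

**Lemma 5.** *The checkers create no new route for any other flow, and each checker has only its two routes. If the two packets named by a clause and its checker packet of slot $t+\sigma$ are on time, then the clause is obeyed. Conversely, if lanes are chosen at birth, followed without waiting, and obey all clauses, then all checker packets can be routed causally and on time.*

*Proof.* From the interior of a lane one can only continue along it or leave towards the sink of a checker. This proves the first claim.

On-time packets cross the two shared links in slots $t+k+1$ and $t+\sigma+k+1$. These are exactly the slots in which the checker packet born at $t+\sigma$ would need them. It can therefore be on time if and only if at least one of the two lanes was not taken. Both choices are known when it is born, and different checkers share no link. ∎

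**Theorem 5.** *Consider acyclic wired networks in which every flow is Bernoulli(1/4) or has one packet per slot, and in which this traffic can be routed with all link loads at most $5/6$.*

*(a) Deciding whether given integer mean delay targets can be met is $\Pi_1$-complete.*

*(b) One such network, with fixed integer targets, has the uncomputable residual capacity (3).*

*Proof.* (a) Flow 3 goes from $s$ to $d$ through three nodes, one for each bank. It is Bernoulli(1/4) and has target 3. Say that a transition $\tau$ from $q$ *opens* the link from $s$ to bank $\mathrm{in}(q)$ if $a_\tau=1$, and that it opens the link from its exit bank, if any, to $d$. Add the following flows:

- two Bernoulli(1/4) *gate flows* with one lane each, whose arrivals are $A_1$ and $A_2$;
- a *state flow* with one lane for each state, and a *transition flow* with one lane for each transition;
- for each of the six links of flow 3, a *guard flow* born at the tail of that link. It has one lane, and a second route made of that link followed by $L-1$ new links.

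The state, transition and guard flows have one packet per slot. Add checkers for the clauses that forbid:

- a state together with a transition that has another origin;
- a transition followed, one slot later, by a state other than its target;
- a packet of gate flow 1 together with $a_\tau=1$, and a packet of gate flow 2 together with $b_\tau=1$;
- the lane of a guard together with a transition that does not open the guard's link.

Every added flow has target $L$, which is the length of all its routes. The graph is acyclic. Send one third of each guard flow along its lane, and split every other flow equally among its routes. Then no link has load above $1/2+1/3=5/6$.

Suppose that $M$ is live. Choose transitions and move flow 3 as in Algorithm 1. Send each guard packet along its lane if its link is opened, and across that link otherwise. All clauses are obeyed, so all targets are met by Lemma 5.

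Conversely, suppose that the targets are met. Let $\hat X$ count the packets of flow 3 that have not entered a bank. In $\Delta$, replace the first three terms by one term for each added flow: the absolute difference between its backlog and its arrivals in the last $L$ slots. Include the arrivals of the preceding $L-1$ slots in $z(t)$.

If all added packets born in slot $t$ are on time, the guards occupy every link of flow 3 that the chosen transition $\tau$ does not open. Moreover, $a_\tau\le g_1$ and $b_\tau\le g_2$. Call a slot a violation if more than $g_1$ packets of flow 3 enter the banks, or more than $g_2$ reach $d$. A violation then implies a late packet born in that slot, so it has negligible probability. The proof of Lemma 4 now applies and gives an exact strategy.

Under an exact strategy, the backlog of an added flow consists of its last $L$ slots of arrivals from slot $L-1$ onwards. So every added packet born from slot 0 onwards is on time. The draining argument of Lemma 2 shows that flow 3 follows the reference tandem. The clauses and guards then give (R1) and (R2), and make the origin of each transition equal to the target of the previous one.

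The proof of Lemma 3 uses nothing else. A slot with both gates closed leads to $\ell_0$, so $M$ is live. Together with Fact 1 and Theorem 4, this proves (a).

(b) Use the automaton of Theorem 2. Add a link $(e,e')$ with its own guard, and let only the launch open it. Here $R(t)=1$ if the guard flow leaves this link unused, and $R(t)=0$ otherwise. The policy in the proof of Theorem 2 obeys all clauses. In an exact strategy, $R(t)>0$ forces a launch. Both halves of that proof therefore apply and give (3). ∎

Hard deadlines, the other guarantee considered in [3], keep the relevant state space finite.

**Theorem 6.** *Consider wired networks whose arrival vector is i.i.d. over time, with an explicitly listed finite law that may be dependent across nodes. Let each flow have a deadline given in unary. Deciding whether some policy makes the long-run expected fraction of late packets zero is EXPTIME-complete.*

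*Proof.* Until a packet is late, the network is described by the number of packets of each flow and age at each node. These descriptions are the positions of a safety game of exponential size between the controller and the arrivals. It can be solved in exponential time.

If the controller wins from the empty position, no packet is ever late. Otherwise the arrivals can force a late packet within some number $H$ of slots. They can then do so from any position, by ignoring the older packets. Random arrivals follow this forcing strategy with probability bounded below in every block of $H$ slots, so the late fraction is positive. This proves membership.

For hardness, we use the fact that EXPTIME equals alternating polynomial space [23]. Take an alternating Turing machine with binary branching that halts on all branches and uses polynomial space. Let accepting configurations repeat forever. Each of the following variables is represented by a flow with one packet per slot and one lane per value.

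- The input $\iota\in\{0,1,\mathrm{reset}\}$. Its three lanes have different sources, and each packet is born at a uniformly chosen one.
- A bit $\chi$.
- The content of each tape cell, including the machine's state if the head is there. Contents with the rejecting state get no lane.
- For each cell, the tuple formed by its content, those of its two neighbours, $\iota$ and $\chi$.

The tuple determines the next content of the cell. Universal states branch on $\iota$, existential states branch on $\chi$, and a reset restores the initial configuration. Clauses with $\sigma=0$ make each tuple agree with its components, and clauses with $\sigma=1$ enforce the next content. There are polynomially many clauses. Add their checkers and give every flow the deadline $L$.

If the machine accepts, the controller starts from the initial configuration and plays a winning existential strategy. By Lemma 5 no packet is late.

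If it rejects, consider a reset followed by a winning universal strategy. As long as all packets are on time, the lanes describe a legal computation. Within a bounded number of slots this computation needs a content that has no lane, so some packet is late. Such an input sequence occurs with probability bounded below in every block of that length, so the late fraction is positive. ∎

By the time hierarchy theorem, this problem has no polynomial time algorithm, with no unproved complexity assumption.

## VI. Conclusions and Future Work

The question of how much QoS a multihop network can support has no exact algorithmic answer for mean delay guarantees. This is so even with centralized control and known statistics, and even without interference. The traffic that such guarantees leave room for can be an uncomputable number for a single fixed network. For packet networks, the linear programs of Theorem 4 form a complete system of necessary conditions, but there is no computable rule for when to stop checking them.

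Our instances have two special features. Their targets lie on the boundary of the delay region, so we do not exclude algorithms that allow slack in every target. Their SINR gains are designed and do not come from a path loss law. It remains to find the cost of admission control as a function of the slack, and to settle decidability for planar path loss networks and for single-hop networks with independent arrivals.
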